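# A Short Proof of Bias Correction in Deterministic Policy Gradient Using Robust MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the deterministic policy gradient of a policy delivered by approximate Robust Model Predictive Control (RMPC), with an exploration that is projected onto the constraints. The main theorem of Bahari Kordabad, Nejatbakhsh Esfahani and Gros states that the gradient estimated with a compatible critic becomes exact as the exploration radius vanishes. We give a shorter, self-contained proof. The projection acts only on a thin outer shell of the exploration ball, so its mean displacement is cubic in the radius. One subtraction then expresses the gradient error through this displacement, and no limiting moments are needed. The argument also closes a gap in the original proof and shows that the error is at most linear in the radius, a rate that is attained.

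## I. INTRODUCTION

Deterministic policy gradient methods of Reinforcement Learning (RL) tune a feedback law using a critic, which is fitted to the effect of small random input perturbations [1]. Model Predictive Control (MPC) is an attractive choice of feedback law, because its parameters can be learned while its constraints remain explicit [2], [3].

These constraints also apply to the perturbations. In [4], [5] it is shown that they can distort the mean and covariance of the exploration, and thereby bias the gradient estimate. The remedy proposed in [6] tightens the constraints to first order, explores uniformly in a ball, and projects the perturbed input onto the feasible set. Its main result, [6, Theorem 3], is that the bias vanishes with the radius of the ball.

The proof in [6], the only one we know of, has three stages. It bounds the projection error along a sequence of radii, derives three moment limits of the projected exploration, and takes limits term by term in the optimality condition of the critic.

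In this paper, we replace these stages by one short lemma and one exact identity. The lemma bounds the *mean* projection error. The identity compares the projected and unprojected explorations sample by sample, so the theorem on moment limits is no longer needed. The same bound controls the error of the value function baseline, which the moment limits of [6] do not. We also write out the boundedness over states that [6] uses tacitly, and show that the theorem is false without a condition of this kind.

Several ingredients are borrowed. The RMPC scheme, the critic and the idea of shrinking an exploration radially until it is feasible are from [6]. Expanding the action-value function inside the least-squares optimality condition is the approach of [4, Proposition 1] and [6]. Recovering a gradient from isotropic perturbations inside a shrunken feasible set is familiar from bandit optimization [7]. Our additions are the shell estimate, the direct comparison and a bound on the fitted critic. No lemma or theorem of [6] is used.

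Section II fixes the notation and Section III recalls the RMPC policy. Section IV bounds the projection error, and Section V proves the main theorem. Section VI gives three examples and Section VII concludes.

## II. BACKGROUND

Consider a Markov Decision Process with state $s\in\mathbb R^n$ and input $a\in\mathbb R^m$. For a deterministic policy $\pi_\theta$, let $J$ be the closed-loop cost, $Q$ the action-value function, and $V(s)=Q(s,\pi_\theta(s))$ the value function. As in [6], the exact gradient is given by the formula of [1]:

$$
\nabla_\theta J(\pi_\theta)=\mathbb E\big[\nabla_\theta\pi_\theta(s)\,\nabla_aQ(s,\pi_\theta(s))\big]. \tag{1}
$$

The expectation is over the closed-loop state distribution of the policy and, when an exploration appears, over that exploration given $s$. The estimated gradient is obtained by replacing $Q$ in (1) with a fitted advantage function. Norms are Euclidean or induced, and all functions and selections of minimizers are measurable.

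In single-shooting form, an MPC scheme minimizes a cost $\Phi_\theta(s,u)$ over input profiles $u=(u_0,\dots,u_{N-1})$, subject to finitely many constraints $H^i_\theta(s,u)\le 0$.

**Definition 1.** An input is *feasible* at $s$ if it is the first element of a profile satisfying these constraints. The *projection* $P(s,a)$ is any feasible input closest to $a$.

**Definition 2.** An exploration is *Centred and Isotropic* (CI) if it has zero mean and its covariance is a multiple of the identity.

If $e$ is uniform in the ball $B(0,r)\subset\mathbb R^m$, then $\mathbb P(\|e\|\le t)=(t/r)^m$ for $0\le t\le r$. Hence $\mathbb E\|e\|^2=mr^2/(m+2)$, and by symmetry $e$ is CI with

$$
\mathbb E[e]=0,\qquad \mathbb E[ee^\top]=\frac{r^2}{m+2}\,I. \tag{2}
$$

The factor $1/3$ in [6] is the case $m=1$.

## III. RMPC-BASED DETERMINISTIC POLICY

Fix a maximum radius $\bar\eta\in(0,1]$ and a weight $\omega>0$. Once the predicted states and their sensitivities are eliminated, the RMPC scheme [6, (22)] reads

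$$
\begin{aligned}
\min_{u,\;0\le\nu\le\bar\eta}\quad&\Phi_\theta(s,u)-\omega\nu\\
\text{s.t.}\quad&H^i_\theta(s,u)+\nu\,\|\nabla_{u_0}H^i_\theta(s,u)\|\le0\quad\forall i.
\end{aligned} \tag{3}
$$

Its solution $(\hat u,\eta)$ defines the policy $\hat\pi_\theta(s)=\hat u_0$ and the state-dependent exploration radius $\eta\le\bar\eta$. The critic of [6] divides by $\eta$, so it is understood that $\eta>0$ almost surely.

We perturb the first input and keep the others at their RMPC values:

$$
h_i(x):=H^i_\theta(s,\hat u_0+x,\hat u_1,\dots,\hat u_{N-1}),\qquad
\mu_i:=\max\{\|\nabla h_i(0)\|,\,|h_i(0)|\}.
$$

The constraints of (3) give $h_i(0)\le-\eta\|\nabla h_i(0)\|\le0$. Since $\eta\le1$, it follows that

$$
h_i(0)\le-\eta\mu_i. \tag{4}
$$

This is the only property of (3) that the proof uses.

## IV. ENSURING FEASIBILITY

Given $s$, the exploration $e$ is drawn uniformly in $B(0,\eta)$. The projected exploration $z$ and the projection error $\epsilon$ are

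$$
z:=P(s,\hat\pi_\theta+e)-\hat\pi_\theta,\qquad \epsilon:=z-e.
$$

**Assumption 1.** For almost every $s$ there is an $\alpha\ge0$, which may depend on $s$ and $\bar\eta$, such that

$$
h_i(x)\le h_i(0)+\nabla h_i(0)^\top x+\alpha\mu_i\|x\|^2\qquad\forall i,\ \ \|x\|\le\eta. \tag{5}
$$

This follows from [6, Assumption 1], which requires twice differentiable constraints with $\nabla h_i(0)\neq0$. Indeed, their Taylor remainders are at most $c\|x\|^2$ on the ball for some $c$, and one takes $\alpha=c/\min_i\mu_i$. The feasible set need not be convex.

**Lemma 1.** *Under Assumption 1, let $\rho:=\eta/(1+\alpha\eta)$. Then $z=e$ whenever $\|e\|\le\rho$. Moreover,*

$$
\|z\|\le2\eta,\qquad \mathbb E\big[\|\epsilon\|\,\big|\,s\big]\le m\alpha^2\eta^3. \tag{6}
$$

*Proof.* For $\|x\|\le\rho$, (4) and (5) give

$$
h_i(x)\le\mu_i(-\eta+\rho+\alpha\eta\rho)=0.
$$

So the ball $B(\hat\pi_\theta,\rho)$ is feasible. Hence $\epsilon=0$ if $\|e\|\le\rho$, and $\|\epsilon\|\le\eta-\rho$ otherwise. In particular $\|z\|\le2\eta$. The second case has probability $1-(\rho/\eta)^m\le m(\eta-\rho)/\eta$. The mean of $\|\epsilon\|$ is therefore at most $m(\eta-\rho)^2/\eta$, and $\eta-\rho=\alpha\eta\rho\le\alpha\eta^2$. ∎

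## V. CORRECTED POLICY GRADIENT

From now on, $Q$, $V$ and the state distribution are those of $\hat\pi_\theta$. Let $\hat V(s)$ be the value function baseline, and write

$$
G:=\nabla_\theta\hat\pi_\theta(s),\qquad q:=\nabla_aQ(s,\hat\pi_\theta(s)),\qquad b:=V(s)-\hat V(s).
$$

The critic and its fitting problem [6, (42), (43)] are

$$
A^w(s,\hat\pi_\theta+z)=\hat q^\top z,\qquad \hat q:=\frac{\bar\eta^2}{\eta^2}\,G^\top w, \tag{7}
$$

$$
w\in\arg\min_w\ \frac1{2\bar\eta^2}\,\mathbb E\Big[\big(Q(s,\hat\pi_\theta+z)-\hat V(s)-\hat q^\top z\big)^2\Big]. \tag{8}
$$

The exact and estimated policy gradients are then

$$
g:=\mathbb E[Gq],\qquad \hat g:=\mathbb E[G\hat q].
$$

The estimate exists for all $w$ precisely when $\mathbb E[\eta^{-2}\|G\|^2]<\infty$. We take this as part of its definition for each $\bar\eta$, and need no bound on this quantity.

**Assumption 2.** For almost every $s$ there is a $\beta\ge0$, which may depend on $s$ and $\bar\eta$, such that

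$$
Q(s,\hat\pi_\theta+z)=V(s)+q^\top z+\xi,\qquad|\xi|\le\beta\|z\|^2. \tag{9}
$$

By Taylor's theorem, this follows from the bound on $\nabla_a^2Q$ in [6, Assumption 2]. Analyticity is not needed.

We measure the size of the problem data at a state by

$$
X:=(1+\alpha)^{3+m/2}\|G\|,\qquad Y:=|b|+3\eta\|q\|+8\beta.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\mathbb E[X^2]\le K$ and $\mathbb E[Y^2]\le K$. Then every solution $w$ of (8) satisfies*

$$
\|\hat g-g\|\le C_mK\,\bar\eta,\qquad C_m:=m(m+2)\big(1+3\sqrt{m+2}\big). \tag{10}
$$

*In particular, if the data are bounded, or merely if $X$ and $Y$ stay bounded in mean square as $\bar\eta\to0$, then*

$$
\lim_{\bar\eta\to0}\Big(\widehat{\nabla_\theta J(\hat\pi_\theta)}-\nabla_\theta J(\hat\pi_\theta)\Big)=0. \tag{11}
$$

Equation (11) is the conclusion of [6, Theorem 3]. We write it as a difference because $\hat\pi_\theta$ itself depends on $\bar\eta$.

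*Proof.* All expectations below are finite, since $X$, $Y$ and $\|G\|/\eta$ are square integrable. Let $d:=q-\hat q$. By (9), the optimality condition of (8) is

$$
\mathbb E\big[\eta^{-2}G\,z\,(b+d^\top z+\xi)\big]=0.
$$

For the unprojected exploration, (2) gives

$$
\mathbb E\big[\eta^{-2}G\,e\,(b+d^\top e)\big]=\frac{g-\hat g}{m+2}.
$$

Subtracting the second equation from the first yields

$$
\hat g-g=(m+2)\,\mathbb E\Big[\eta^{-2}G\,\big\{\epsilon\,(b+d^\top z)+e\,(d^\top\epsilon)+z\,\xi\big\}\Big]. \tag{12}
$$

As $\|e\|\le\eta$ and $\|z\|\le2\eta$, the vector in braces has norm at most $\|\epsilon\|(|b|+3\eta\|d\|)+8\beta\eta^3$. Lemma 1 therefore gives

$$
\|\hat g-g\|\le m(m+2)\,\bar\eta\;\mathbb E\Big[(1+\alpha)^2\|G\|\,\big(Y+3\eta\|\hat q\|\big)\Big]. \tag{13}
$$

It remains to bound $\eta\|\hat q\|$. Let $\sigma:=\mathbb E[(\hat q^\top z)^2\,|\,s]^{1/2}$. A least-squares fit is an orthogonal projection, so

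$$
\mathbb E[\sigma^2]\le\mathbb E\big[(b+q^\top z+\xi)^2\big]\le\mathbb E[Y^2]\le K.
$$

On the event $\|e\|\le\rho$, the vector $z=e$ is uniform in $B(0,\rho)$. Keeping only this event and using (2),

$$
\sigma^2\ge\Big(\frac\rho\eta\Big)^m\frac{\rho^2\|\hat q\|^2}{m+2}\ge\frac{\eta^2\|\hat q\|^2}{(m+2)(1+\alpha)^{m+2}}.
$$

The expectation in (13) is thus at most $\mathbb E[X(Y+3\sqrt{m+2}\,\sigma)]$, and the Cauchy–Schwarz inequality gives (10). ∎

The proof in [6] tacitly treats the data and $\hat q$ as bounded when $\bar\eta\to0$, and moves the limit inside the expectation over states. Under these conventions our proof already ends at (13). The last paragraph serves only to remove any assumption on $\hat q$. The theorem also needs no uniqueness of $w$, no positive lower bound on $\eta/\bar\eta$, and no convergence of $\hat V$ to $V$.

## VI. ANALYTICAL EXAMPLES

The following examples are not part of the proof. They show that the rate is sharp, that moment limits alone do not suffice, and that a bound over states is necessary.

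All three use $m=N=1$ and a zero stage cost, so that $Q=V=0$ and $g=0$. The states are drawn independently in $(0,1]$, whatever the input, and the baseline has a constant error $b\ne0$. We take

$$
\Phi_\theta(s,u)=-u,\qquad H_\theta(s,u)=(u-\theta)^2-s^2,\qquad\omega\ge1.
$$

For fixed $\nu$, the solution of (3) is $u=\theta+\sqrt{s^2+\nu^2}-\nu$, and its cost decreases with $\nu$. Hence

$$
\eta=\bar\eta,\qquad\hat\pi_\theta=\theta+y,\qquad y:=\sqrt{s^2+\eta^2}-\eta\in(0,s).
$$

Thus $G=1$, and $z$ is $e$ clipped to $[-s-y,\,s-y]$. Since $\partial H_\theta/\partial u=2y\ne0$, both assumptions of [6] hold at every state. Solving (8) gives

$$
\hat g=w=b\,\frac{\mathbb E[z]}{\mathbb E[z^2]}. \tag{14}
$$

**Example 1 (the rate is attained).** Let $s\equiv1$. Clipping occurs only above $\eta-\tau$, where $\tau=\sqrt{1+\eta^2}-1\sim\eta^2/2$. Then $\mathbb E[z]=-\tau^2/(4\eta)$ and $\mathbb E[z^2]\sim\eta^2/3$. By (14), $\hat g\sim-3b\bar\eta/16$, so the order in (10) cannot be improved.

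**Example 2 (moment limits do not suffice).** Keep $s\equiv1$, but let $e$ take the values $-\eta,0,\eta$ with probabilities $\tfrac16,\tfrac23,\tfrac16$. This exploration is CI with variance $\eta^2/3$, and $|\epsilon|\le\eta^2/2$. We have

$$
\mathbb E[z]\to0,\qquad\eta^{-2}\,\mathbb E[z^2]\to\tfrac13,\qquad\eta^{-2}\,\mathbb E|z|^3\to0.
$$

So all conclusions of [6, Lemma 2 and Theorem 2] hold. However, $\mathbb E[z]=-\tau/6$, and (14) gives $\hat g\to-b/4\neq g$.

Those conclusions therefore cannot justify discarding the baseline term in [6, (47)]. That step needs $\mathbb E[z\,|\,s]=o(\eta^2)$, which is the condition [4, (37a)]. Lemma 1 supplies it for the uniform exploration used in [6].

**Example 3 (a bound over states is necessary).** Let $e$ be uniform again, and let $s$ be uniform in $(0,1]$. With $t_+:=\max\{t,0\}$,

$$
\mathbb E[z\,|\,s]=\frac{(\eta-s-y)_+^2-(\eta-s+y)_+^2}{4\eta}\le0.
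$$

For $s\le\eta/2$ this equals $-y(\eta-s)/\eta$. In that range $y\ge s^2/(3\eta)$, so $\mathbb E[z\,|\,s]\le-s^2/(6\eta)$. Integrating gives $\mathbb E[z]\le-\eta^2/144$. Also $|z|\le|e|$, so $\mathbb E[z^2]\le\eta^2/3$. By (14), $|\hat g-g|\ge|b|/48$ for every $\bar\eta$.

Here $\alpha\ge1/(2y)>1/(2s)$ is not integrable. Hence (11) can fail if the assumptions of [6] are only imposed state by state, with no control of their constants.

## VII. CONCLUSION

This paper gave a short proof that the RMPC-based policy gradient estimate of [6] is asymptotically unbiased. First-order tightening leaves all but a thin shell of the exploration ball feasible, so the mean projection error is cubic in the radius. The optimality condition of the critic divides this error by the squared radius, which leaves a bias of first order. The bound holds for state-dependent radii, nonconvex constraints and inexact baselines.
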